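# Length-Independent Classification Error Bounds for Label Bias and Beam Search in Streaming Recognition

Claude

*Autonomous unpublished manuscript*

***Abstract*—A streaming recognizer departs from the Bayes decision rule even when its probabilities are exact. Local normalization prevents later observations from revising earlier label scores (label bias), and pruning discards hypotheses that later turn out to be correct. This paper bounds both effects by factors independent of the string length. The setting is string error, for distributions over finite alphabets with one label per observation.**

**Suppose that the future observations separate any two values of the current label by at most $\delta<1$ in total variation. Then the accuracy mismatch of the ideally trained local model is at most $10\,\delta\log(e/\delta)/(1-\delta)$ times the Bayes error. This is tight up to a constant.**

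**Next, let $\log\Lambda$ be the maximal leakage from a label prefix to the future observations. Standard beam search of fixed size $M$ has no length-independent factor, even for $\Lambda=2$. It acquires one if the score of the best pruned hypothesis is subtracted from all survivors. With exact prefix probabilities and $\Lambda<M+1$, the error is then at most $(M+1)/(M+1-\Lambda)$ times the Bayes error. On every source, it is at most $(M+1)/(M+1-B)$ times the error of any recognizer of beam size $B\le M$. No deterministic pruning procedure without knowledge of the future distribution improves the latter factor. For mismatched models and $B\le(M+1)/2$, the known f-divergence bound enters as an additive term.**

## I. Introduction

Schlüter et al. [1] determined how much accuracy can be lost when a model replaces the true distribution in the Bayes decision rule. Their result assumes that the best class under the model is found exactly, and it is informative when the model is close to the truth.

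Streaming recognition of strings strains both conditions. A locally normalized model scores each label before the later observations arrive, so it can stay far from the true posterior however well it is trained. Scores normalized over whole prefixes avoid this defect, but then a beam search has to decide which prefixes to keep. This paper asks what these two restrictions cost in classification error.

The table gives the worst-case ratio of the error to the Bayes error, for exact probabilities. The worst case is taken over all lengths and all sources with leakage parameter at most $\Lambda$. For a hidden Markov source, this parameter is at most the number of states.

| Recognizer | Worst-case ratio |
|---|---|
| Local normalization, exact search | finite if and only if $\Lambda<2$ |
| Standard beam search, any fixed size $M$ | infinite for $\Lambda\ge2$ |
| Subtractive beam search, size $M$ | at most $\frac{M+1}{M+1-\Lambda}$ for $\Lambda<M+1$ |
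| Any recognizer of beam size $M$ | infinite for $\Lambda\ge M+1$ |

Sec. II reviews earlier work. Sec. III determines the order of the label bias. Sec. IV analyzes beam search, and Sec. V adds model mismatch. Special cases follow in Sec. VI.

## II. Existing Classification Error Bounds

Let $\mathcal X$ and $\mathcal C$ be finite. A *source* is a distribution $pr$ of a pair $(X,C)\in\mathcal X^N\times\mathcal C^N$. The observation $x_n$ contains everything newly received when label $n$ is scored, so a fixed look-ahead is included. A decision rule $r$ has error

$$E(r):=pr\big(C\ne r(X)\big).$$

The Bayes rule $c_{pr}$ attains the minimum $E_*$. We write $y$ for observation prefixes and $u$ for label prefixes. Conditioning on $(y,u)$ means that $X$ and $C$ start with these prefixes. Maxima and sums over such conditions omit those of probability zero. Logarithms are natural, and $\mathrm{TV}(P,Q)=\frac12\sum|P-Q|$.

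For convex $f$ with $f(1)=0$, let $D_f(q\|pr)=\sum q\,f(pr/q)$, with the usual conventions at zero [3]. If $c_q$ is the Bayes rule of a model $q$, the accuracy mismatch $\Delta=E(c_q)-E_*$ obeys the tight bound [1]

$$D_f(q\|pr)\ge\tfrac12\big(f(1+\Delta)+f(1-\Delta)\big).\tag{1}$$

Yang et al. [2] treat the Kullback-Leibler case at low Bayes error and extend it to strings. Neither result accounts for pruning.

Among locally normalized streaming models, cross-entropy is minimized by

$$q_{\rm loc}(c|x):=\prod_{n=1}^N pr(c_n\mid c_1^{n-1},x_1^n).\tag{2}$$

Undefined conditionals may be completed arbitrarily. Let $c_{\rm loc}(x)$ be any maximizer of (2). The Kullback-Leibler divergence from the true posterior to this model is

$$\sum_n I(C_n;X_{n+1}^N\mid C_1^{n-1},X_1^n).$$

It can grow linearly with $N$, which makes (1) trivial for long strings. Label bias is described in [4]. In [5], local models with limited look-ahead are shown to represent fewer distributions than global ones, and [6] measures the effect in speech recognition. These works do not give a general bound on the resulting error.

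A *recognizer of beam size $B$* keeps sets $L_n(x_1^n)\subseteq\mathcal C^n$ of at most $B$ hypotheses. Every element of $L_n$ extends an element of $L_{n-1}$, and the decision lies in $L_N$. The sets are otherwise arbitrary and may be tailored to the source. The standard choice, known as histogram pruning [7] or the M-algorithm [8], keeps the most probable extensions. Randomized pruning that is optimal for a single step is given in [9]. I am not aware of an earlier length-independent comparison with the best recognizer of a given beam size.

## III. Error Bounds for Local Normalization

The influence of the current label on the future observations is measured by

$$\delta(pr):=\max\ \mathrm{TV}\big(pr(X\in\cdot\mid y,ua),\ pr(X\in\cdot\mid y,ub)\big),$$

where the maximum is over $n$, $y\in\mathcal X^n$, $u\in\mathcal C^{n-1}$ and $a,b\in\mathcal C$.

**Theorem 1:** Let $0<\delta<1$ and $\psi(\delta):=\delta\log(e/\delta)/(1-\delta)$.

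(a) Every source with $\delta(pr)\le\delta$ satisfies

$$E(c_{\rm loc})-E_*\le10\,\psi(\delta)\,E_*.\tag{3}$$

(b) Some source with $\delta(pr)\le\delta$ and $E_*>0$ satisfies $E(c_{\rm loc})-E_*\ge\psi(\delta)E_*/8$. For $\delta(pr)=1$, it is possible that $E_*=0$ and $E(c_{\rm loc})=1/2$.

(c) For every source and every recognizer $r$ of beam size one, $E(c_{\rm loc})\le2E(r)$. The factor 2 cannot be lowered.

*Proof:* We first show that a small Bayes error forces a high local score on the true string. We then couple the local model with the posterior until the score falls below a threshold. This truncation removes the dependence on $N$.

### A. Score of the True String

Let $s_n$ be the product of the first $n$ factors of (2), evaluated at $(X,C)$, with $s_0=1$. Put $\sigma:=\mathbb E[1-s_N]$ and $R:=\{C=c_{pr}(X)\}$.

Condition on $X_1^n=y$ and $C_1^{n-1}=u$, which determines $s_{n-1}$. Write $p_a=pr(a|y,u)$ and $h_a=pr(R|y,ua)$, and let $P_a$ be the law of $X$ given $(y,ua)$. The sets $D_a=\{x: c_{pr}(x)\text{ starts with }ua\}$ are disjoint. Hence, for $a\ne b$,

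$$h_a+h_b\le P_a(D_a)+P_b(D_b)\le1+\delta.$$

It follows that

$$\sum_ap_a(1-p_a)h_a=\sum_{a<b}p_ap_b(h_a+h_b)\le\frac{1+\delta}2\sum_ap_a(1-p_a).$$

Multiply by $s_{n-1}$, take expectations, and sum over $n$. Since $s_{n-1}(1-p_{C_n})=s_{n-1}-s_n$, this gives $\mathbb E[(1-s_N)1_R]\le(1+\delta)\sigma/2$. The complement of $R$ contributes at most $E_*$ to $\sigma$. Therefore

$$\sigma\le\frac{2E_*}{1-\delta}.\tag{4}$$

### B. Truncated Coupling

Set $\tau=\delta/2$. The *score* of a prefix is the corresponding partial product in (2). Let $U(x,c)$ be the shortest prefix of $c$ with score below $\tau$, or $c$ itself if there is none. Let $d$ be the total variation between the laws of $(X,U)$ under $pr$ and under $\tilde q(x,c):=pr(x)q_{\rm loc}(c|x)$.

Given $x$, draw strings from $pr(\cdot|x)$ and $q_{\rm loc}(\cdot|x)$ label by label, using a maximal coupling while they agree. The values of $U$ can differ only if the first disagreement follows a common prefix of score at least $\tau$. Thus

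$$d\le\sum_n\mathbb E\Big[1\{s_{n-1}\ge\tau\}\,\mathrm{TV}\big(pr(C_n\in\cdot|C_1^{n-1},X),\,pr(C_n\in\cdot|C_1^{n-1},X_1^n)\big)\Big].$$

Given $(y,u)$, the mean of this total variation is

$$\sum_ap_a\,\mathrm{TV}\Big(P_a,\sum_bp_bP_b\Big)\le\delta\sum_ap_a(1-p_a)=\delta\,\mathbb E\Big[\frac{s_{n-1}-s_n}{s_{n-1}}\,\Big|\,y,u\Big].$$

The function $1/\max(t,\tau)$ is nonincreasing, and its integral over $[0,1]$ is $\log(e/\tau)$. So along every string,

$$\sum_{n:\,s_{n-1}\ge\tau}\frac{s_{n-1}-s_n}{s_{n-1}}\le\int_{s_N}^1\frac{dt}{\max(t,\tau)}\le(1-s_N)\log\frac e\tau.$$

We obtain

$$d\le\delta\,\sigma\log(e/\tau).\tag{5}$$

### C. Upper Bound on the Mismatch

Let $G=\{x:q_{\rm loc}(c_{pr}(x)|x)\ge\tau\}$, and define

$$\varphi(x,U)=\begin{cases}1\{U=c_{pr}(x)\}-1\{U=c_{\rm loc}(x)\},&x\in G,\\ 1\{U=U(x,c_{pr}(x))\},&x\notin G.\end{cases}$$

On $G$, both decisions have score at least $\tau$, so neither is truncated. Off $G$, a correct Bayes decision implies $\varphi=1$. Hence $E(c_{\rm loc})-E_*\le\mathbb E_{pr}\varphi$.

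Under $\tilde q$, the conditional mean of $\varphi$ is nonpositive on $G$, because $c_{\rm loc}$ maximizes the score. Off $G$, it is the score of a truncated prefix, which is below $\tau$. As $|\varphi|\le1$,

$$E(c_{\rm loc})-E_*\le2d+\tau\,pr(X\notin G).$$

By Markov's inequality and (4),

$$pr(X\notin G)\le E_*+pr(s_N<\tau)\le E_*+2\sigma\le\frac{5E_*}{1-\delta}.$$

With (4) and (5), the mismatch is at most $\big(4\log(2e/\delta)+\frac52\big)\delta E_*/(1-\delta)$. This implies (3).

### D. Tightness

First let $\delta>1/64$. Take $N=2$, constant $X_1$ and $C_2$, and a bit $C_1$ with probabilities $\frac12\pm\eta$. Let $X_2$ be $C_1$ flipped with probability $(1-\delta)/2$. Then $\delta(pr)=\delta$ and $E(c_{\rm loc})=\frac12-\eta$, while $E_*=(1-\delta)/2$ for small $\eta$. As $\eta\to0$, the relative mismatch tends to $\delta/(1-\delta)>\psi(\delta)/8$. The choice $\delta=1$, $\eta=0$ proves the last claim of (b).

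Now let $\delta\le1/64$, $g=\lfloor\log_2(1/\delta)\rfloor-2$ and $N=g+1$. The first observation is blank. While all observations are blank, the labels $C_1,\dots,C_g$ are fresh uniform bits. Write $u'$ for $u$ with its last bit flipped. After the bits $u\in\{0,1\}^i$, the next observation is a signal $v\in\{0,1\}^i$ with probability

$$\begin{cases}3\delta/2,&v=u,\\ \delta/2,&v=u',\\ \delta,&\text{otherwise.}\end{cases}$$

It is blank with the remaining probability $1-2^i\delta$. Following the signal $v$, the label $C_{i+1}$ is 0 if $u=v'$. Otherwise it is 0 or 1 with probabilities $2/3$ and $1/3$. All unspecified labels are 0, and all observations after a signal are blank.

The laws of the next observation given $u$ and given $u'$ are at distance $\delta$. Later signals carry no information about $u$, since the fresh last bit averages $3\delta/2$ and $\delta/2$. Hence $\delta(pr)=\delta$.

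Let $\pi_i$ be the probability of no signal before step $i+1$. It is independent of the bits, and $\pi_i\ge1-2^{g+1}\delta\ge\frac12$. On seeing $v$, the local model chooses $v'0\cdots0$, whose joint probability with the observations is $\pi_i2^{-i}\delta/2$. The string $v0\cdots0$ has twice this probability. Summing over $v$ and $i$ gives

$$E(c_{\rm loc})-E_*\ge\frac{g\delta}4\ge\frac{\delta\log_2(1/\delta)}8\ge\frac{\psi(\delta)}8.$$

Since $0<E_*\le1$, part (b) follows.

### E. Comparison with Beam Size One

If $r$ has beam size one, its first $n$ labels depend only on $x_1^n$. Therefore

$$\omega(x):=\prod_npr\big(x_n\mid x_1^{n-1},r_1^{n-1}(x)\big)$$

is a probability distribution, after completing undefined conditionals. With $s(x)=q_{\rm loc}(r(x)|x)$, the chain rule gives $pr(x,r(x))=\omega(x)s(x)$. If $s(x)>\frac12$, then $c_{\rm loc}(x)=r(x)$. So

$$1-E(c_{\rm loc})\ge\sum_x\omega\,s\,1\{s>\tfrac12\}\ge\sum_x\omega\,(2s-1)=1-2E(r).$$

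For tightness, let $X_1$ be constant, and let $C_1$ equal 1 and 2 with probabilities $\frac12-\eta$ and $\frac12+\eta$. Let $X_2=0$ surely if $C_1=1$, and with probability $\eta$ if $C_1=2$. Otherwise $X_2=1$. The label $C_2$ is 0 if $X_2=0$, and uniform on $K$ values otherwise. The constant decision $(1,0)$ has error $\frac12+\eta$, while $E(c_{\rm loc})\ge1-\eta-1/K$. ■

## IV. Error Bounds for Beam Search

Consider now the prefix probabilities of a joint distribution $q$. *Subtractive beam search* of size $M$ starts from the empty prefix with score $k_0=1$. At step $n$, it extends its hypotheses and computes

$$v_n(ua)=k_{n-1}(u)\,q(x_n,a\mid x_1^{n-1},u),\qquad k_n(ua)=\big(v_n(ua)-\theta_n\big)_+.\tag{6}$$

Here $\theta_n$ is the $(M+1)$-th largest value of $v_n$, or zero if there are at most $M$ candidates. The $M$ best candidates are kept, with ties broken arbitrarily. All other prefixes have score zero. The decision $c_{\rm sub}(x)$ is a survivor that maximizes $k_N$.

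Without the subtraction, this is histogram pruning, whose decision is denoted by $c_{\rm hist}$. Both methods evaluate the same number of scores. A common factor per step does not matter, so the prefix posteriors $q(c_1^n|x_1^n)$ suffice as input.

The subtraction is the counter update of Misra and Gries [10], in the form used in [11]. The counting argument below follows the tail bound of [12]. The resulting factor has the form known from paging [13], where a related update is used in [14]. What is added here is the extension to hypotheses that branch and are reweighted by evidence, and the link to classification error.

This link uses the *width* of a rule and the leakage parameter of $q$:

$$W_q(r):=\max_{n,\,y\in\mathcal X^n}\sum_{u\in\mathcal C^n}q\big(C=r(X)\mid y,u\big),$$

$$\Lambda(q):=\max_{n,\,y\in\mathcal X^n}\sum_x\max_{u\in\mathcal C^n}q(X=x\mid y,u).$$

The quantity $\log\Lambda$ is a conditional maximal leakage [15]. Since $\sum\max(P,Q)=1+\mathrm{TV}(P,Q)$, we have $\delta(pr)\le\Lambda(pr)-1$. Theorem 1 and its example with $\delta=1$, which has $\Lambda=2$, thus give the first row of the table.

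**Theorem 2:** Let the searches use $q=pr$.

(a) For every rule $r$ and every real $B$ with $W_{pr}(r)\le B<M+1$,

$$E(c_{\rm sub})\le(1+\gamma)E(r),\qquad\gamma:=\frac B{M+1-B}.\tag{7}$$

This applies to every recognizer $r$ of beam size $B\le M$. If $\Lambda(pr)<M+1$, it also gives

$$E(c_{\rm sub})\le\frac{M+1}{M+1-\Lambda(pr)}\,E_*.\tag{8}$$

(b) Call a pruning procedure *causal* if it chooses $L_n$ from $x_1^n$ and the marginal law of $(X_1^n,C_1^n)$. Fix integers $1\le B\le M$, and require a factor that holds against all recognizers of beam size $B$, for all alphabets, lengths and sources. For a causal procedure of beam size $M$, this factor is at least $1+\gamma$ if the procedure is deterministic. It is at least $1+B/(4M)$ if the procedure is randomized.

(c) Some source has $\Lambda(pr)=M+1$ and $E_*=0$, while every recognizer of beam size $M$ has error at least $1/(M+1)$.

(d) Under the hypotheses of (7), $E(c_{\rm hist})\le(1+N\gamma)E(r)$. Conversely, for integers $2\le B\le M$, $N\ge3$, and $0<\varepsilon\le\frac12$, some source has $\Lambda(pr)\le B$, $E_*=\varepsilon$ and

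$$E(c_{\rm hist})\ge1-\exp\Big(-\frac{\varepsilon(B-1)(N-2)}{2M}\Big).\tag{9}$$

*Proof:* Each subtraction removes at least $(M+1)\theta_n$ of probability. We show that at most $B\theta_n$ of it belongs to outcomes on which $r$ is correct. The rest can be charged to the errors of $r$. Explicit sources then give the lower bounds.

### A. Bounds on the Width

If $r$ has beam size $B$, only the prefixes $u\in L_n(y)$ contribute to the width. So $W_q(r)\le B$ for every $q$.

For an arbitrary rule, the sets $D_u=\{x:r(x)\text{ starts with }u\}$ are disjoint. Hence

$$\sum_uq(C=r(X)\mid y,u)\le\sum_uq(X\in D_u\mid y,u)\le\Lambda(q),$$

and so $W_q(r)\le\Lambda(q)$.

### B. Accounting for the Subtracted Probability

In this step, $q$ is arbitrary and $W_q(r)\le B<M+1$. We display the dependence of the scores on $y$. By induction, $0\le k_n(y,u)\le v_n(y,u)\le q(y,u)$. Define measures on $\mathcal X^N\times\mathcal C^N$ by

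$$Q_n:=\sum_{y\in\mathcal X^n,\,u\in\mathcal C^n}k_n(y,u)\,q(\cdot\mid y,u).$$

Then $Q_0=q$, and $k:=Q_N$ gives each pair $(x,c)$ its final score. By (6), replacing $k_n$ with $v_n$ in this sum yields $Q_{n-1}$. Thus the measure $\ell:=q-k$ is

$$\ell=\sum_n\sum_{y,u}\min\{v_n(y,u),\theta_n(y)\}\;q(\cdot\mid y,u).\tag{10}$$

Let $R=\{C=r(X)\}$ and $\Theta=\sum_{n,y}\theta_n(y)$. The definition of width gives $\ell(R)\le B\Theta$. Whenever $\theta_n(y)>0$, at least $M+1$ of the minima in (10) equal $\theta_n(y)$. So $\ell$ has total mass at least $(M+1)\Theta$. Therefore $\ell(R^c)\ge(M+1-B)\Theta$, and

$$\ell(R)\le\gamma\,\ell(R^c).\tag{11}$$

Let $T=\{C=c_{\rm sub}(X)\}$. The decision maximizes the final score, so $k(T)\ge k(R)$. For $q=pr$, we conclude

$$pr(T)\ge k(T)\ge k(R)=pr(R)-\ell(R)\ge pr(R)-\gamma E(r).$$

Together with step A, this proves (a).

### C. Optimality among Deterministic Procedures

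Fix $0<\varepsilon<1/(M+1)$ and a label alphabet of size $K\ge M+1$. The source is built step by step against the procedure, whose choice of $L_n$ depends only on the part already built.

On the all-blank observation history, we maintain a list of $M+1$ *open* prefixes. Initially these are $M+1$ equiprobable first labels. The descendants of a first label form a *family*. A family is *finished* when it has no open prefix, and one unfinished family is designated *active*.

To *close* a prefix means the following. If it is the true prefix, the next observation announces its index in the list. All later labels are then 0, and all later observations blank. Prefixes that stay open are followed by a blank. Probabilities below are joint with the blank history.

After the procedure has chosen $L_n$ on this history, do the following.

1. Close one open prefix that is missing from $L_n$.
2. If the open prefixes of the active family now have total probability at most $\varepsilon$, close them all and activate another unfinished family.
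3. If $B$ families are finished, stop. Give each remaining open prefix a uniform next label, and pad with zeros and blanks.
4. Otherwise, split a most probable open prefix of the active family into two equiprobable copies. Repeat until the list has $M+1$ entries. Extend copies of the same prefix by distinct labels, and the other prefixes by 0.

At most one family finishes per round. If $j<B$ families are finished, the active one has $j+1\le B$ open prefixes, and every other unfinished family has one. Each round before stopping performs a split, so the largest probability in the active family halves at least every $B$ rounds. The construction therefore stops within a number of rounds bounded in terms of $B$ and $\varepsilon$, and $N$ can be fixed in advance.

The procedure errs on every prefix closed by rule 1. Those closed by rule 2 have total probability at most $B\varepsilon$. All remaining strings contain an unobserved uniform label. Its error is therefore at least $1-B\varepsilon-1/K$.

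Let $r$ keep the open prefixes of the $B$ families that eventually finish, and follow any announcement of one of them. When $j$ families are finished, it needs at most $(B-j-1)+(j+1)=B$ hypotheses. It is correct on all these families, so

$$E(r)\le1-\frac B{M+1}=\frac1{1+\gamma}.$$

Letting $\varepsilon\to0$ and $K\to\infty$ proves the deterministic part of (b).

At any step, at most $B+1$ open prefixes belong to these families or to the last active family. All others have the same, blank, future observations. Hence these sources have $\Lambda(pr)\le B+2$. For integer $\Lambda\ge3$, the factor in (8) can thus be improved by deterministic causal pruning at most to its value at $\Lambda-2$.

### D. Randomized Procedures and the Threshold

Take a blank first observation and $2M$ equiprobable first labels. Under a randomized procedure, their probabilities of being kept sum to at most $M$. The $B$ smallest therefore average at most $\frac12$. Close these $B$ labels, and give the others an unobserved uniform next label.

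A recognizer of beam size $B$ has accuracy at least $B/(2M)$. The procedure has accuracy at most $B/(4M)+1/K$. Since $E(r)\le1$, letting $K\to\infty$ completes (b).

For (c), take a blank first observation and $M+1$ equiprobable first labels, and close all of them.

### E. Histogram Pruning

At step $n$ and history $y$, let $\theta$ be the $(M+1)$-th largest candidate probability, or zero if there is none. The pruned prefixes carry at most $B\theta$ of the probability of $R$. If $\theta>0$, the $M+1$ best candidates carry at least $(M+1-B)\theta$ of the probability of $R^c$. After summing over $y$, each step removes at most $\gamma E(r)$ from $R$. If $r(x)$ survives, the final decision is at least as probable as $r(x)$. This gives the upper bound in (d).

For (9), take independent labels with the following distributions.

- $C_1$ is 0 with probability $1-\varepsilon$, and each of $1,\dots,M$ with probability $\varepsilon/M$.
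- For $1<n<N$, $C_n$ is each of $1,\dots,B-1$ with probability $\eta=\varepsilon/(2M)$, and 0 otherwise.
- $C_N=0$.

Let $X_1$ and $X_2$ be constant, and $X_{n+1}=C_n$ for $1<n<N$. Only $C_1$ remains uncertain, so $E_*=\varepsilon$. The prefixes induce at most $B$ different laws of the future observations, so $\Lambda(pr)\le B$.

After step 1, the beam holds $M$ first labels of probability at least $\varepsilon/M$ each. Suppose that the subsequent labels have all been 0. Up to a common factor, an extension by 0 has score at least $(\varepsilon/M)(1-(B-1)\eta)>\eta$, and any other extension has score at most $\eta$. The beam thus stays filled with strings that differ only in their first label, and the first nonzero label after $C_1$ is pruned. The accuracy is at most $(1-(B-1)\eta)^{N-2}$, which gives (9). ■

## V. Error Bounds under Model Mismatch

**Theorem 3:** Let subtractive search use an arbitrary joint model $q$. Let $r$ satisfy $W_q(r)\le B$, where $1\le B\le(M+1)/2$. Let $F$ be the event that both $r$ and $c_{\rm sub}$ are wrong, and put

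$$\Delta_r:=E(c_{\rm sub})-E(r)-\gamma\,pr(F).$$

If $\Delta_r\ge0$, then for every convex $f$ with $f(1)=0$,

$$D_f(q\|pr)\ge\tfrac12\big(f(1+\Delta_r)+f(1-\Delta_r)\big).\tag{12}$$

Equality is approached by the two-class distributions of [1], for which $F$ is empty.

*Proof:* We use the notation of Sec. IV-B, and note that $\gamma\le1$. Where the two decisions differ, $c_{\rm sub}$ has at least as large a final score. So $k(R\setminus T)\le k(T\setminus R)$. By (11),

$$q(R\setminus T)\le k(T\setminus R)+\gamma\,\ell(T\setminus R)+\gamma\,\ell(F)\le q(T\setminus R)+\gamma\,q(F).$$

Thus $\varphi=1_{R\setminus T}-1_{T\setminus R}-\gamma1_F$ takes values in $[-1,1]$, with $\mathbb E_q\varphi\le0$ and $\mathbb E_{pr}\varphi=\Delta_r$.

Map each outcome to a bit that equals 1 with probability $(1+\varphi)/2$. The bit has mean $\lambda=(1+\Delta_r)/2$ under $pr$, and some mean $\beta\le\frac12$ under $q$. A stochastic map cannot increase an f-divergence [3], so

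$$D_f(q\|pr)\ge\beta f\Big(\frac\lambda\beta\Big)+(1-\beta)f\Big(\frac{1-\lambda}{1-\beta}\Big).$$

This is the binary expression reached in [1]. It is convex in $\beta$ and minimal at $\beta=\lambda\ge\frac12$. Replacing $\beta$ by $\frac12$ therefore gives (12). ■

Let $\Delta_f$ be the supremum of the values $\Delta\in[0,1]$ allowed by (1). Since $pr(F)\le E(r)$, the hypotheses of Theorem 3 imply

$$E(c_{\rm sub})\le\frac{M+1}{M+1-B}\,E(r)+\Delta_f.\tag{13}$$

The term for model mismatch is thus the same as under exact search.

## VI. Exemplary Bounds

### A. Hidden Markov Sources

Suppose that at each step there is a state with at most $S$ values such that, given the state and $X_1^n$, the future observations are independent of $C_1^n$. Every $pr(X\in\cdot\mid y,u)$ is then a mixture of the same $S$ laws, so $\Lambda(pr)\le S$. With exact prefix probabilities, (8) gives

$$M+1\ge(1+1/\varepsilon)S\quad\Longrightarrow\quad E(c_{\rm sub})\le(1+\varepsilon)E_*.$$

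The search needs neither knowledge of the states nor recombination. In contrast, letting $\varepsilon\to0$ in (9) shows that, for $S\ge2$, histogram pruning without recombination needs $M$ of order $NS$ to guarantee a constant factor.

### B. Recognizers with Bounded Delay

A rule that fixes label $n$ after seeing $x_1^{n+d}$ is a recognizer of beam size $|\mathcal C|^d$. It keeps all completions of the labels already fixed. On every source, subtractive search with exact probabilities and $M=2|\mathcal C|^d-1$ is therefore within a factor 2 of the best such rule.

### C. Arbitrary Models

If $\Lambda(q)\le(M+1)/2$, then (13) applies directly to $r=c_{pr}$ with $B=\Lambda(q)$.

If only the source has small leakage, choose an integer $B\le(M+1)/2$ with $\Lambda(pr)<B+1$. Take for $r$ the subtractive search of size $B$ under $pr$. For the Kullback-Leibler divergence, the right side of (1) is at least $\Delta^2/2$. Hence every model $q$ satisfies

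$$E(c_{\rm sub})\le\frac{M+1}{M+1-B}\cdot\frac{B+1}{B+1-\Lambda(pr)}\,E_*+\sqrt{2D_{\rm KL}(pr\|q)}.$$

For large $M/\Lambda$, choosing $B$ near $\sqrt{\Lambda M}$ makes the leading factor $1+O(\sqrt{\Lambda/M})$.

### D. Variable Beam Size

The worst-case leakage can be replaced by an average if $q=pr$ and the marginals $pr(y)$ are available. Use $\theta_n(y)=\mu\,pr(y)$ in (6), with $\mu>0$, and keep all positive scores. Let

$$\bar\Lambda:=\sum_{n,y}pr(y)\sum_x\max_u pr(X=x\mid y,u),$$

and let $H$ be the expected number of survivors, summed over all steps.

Identity (10) holds for arbitrary thresholds. For $r=c_{pr}$, it gives $\ell(R)\le\mu\bar\Lambda$ and $\mu H\le\ell(R)+\ell(R^c)\le\mu\bar\Lambda+E_*$. Hence

$$E(c_{\rm sub})\le E_*+\mu\bar\Lambda,\qquad H\le\bar\Lambda+E_*/\mu.$$

If $E_*>0$, the choice $\mu=E_*/\bar\Lambda$ gives at most twice the Bayes error, with an average beam size of at most $2\bar\Lambda/N$.

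## VII. Conclusion

For the ideally trained local model, the worst-case cost of label bias has order $\delta\log(e/\delta)/(1-\delta)$ times the Bayes error. Prefix probabilities with standard pruning still give no length-independent factor at one bit of leakage. Subtractive pruning gives one whenever $\Lambda<M+1$, which is the largest range possible for beam size $M$. Its factor against recognizers of beam size $B\le M$ is optimal among deterministic causal procedures. For $B\le(M+1)/2$, it combines additively with the bound of [1].

These results concern string error and worst-case sources. They do not control the word error rate on streams so long that almost every string contains an error, and no experiments are reported. The exact constant in Theorem 1 and the best randomized factor for $M$ close to $B$ remain open.
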